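# Tight Bounds on the Number of Distinct Mixed Strategies in Approximate Equilibria of Anonymous Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many distinct mixed strategies the players of an anonymous game need in order to be in approximate equilibrium. Fix the number $s\ge 2$ of strategies and let $\alpha=2(s-1)/(s+1)$. We show that every anonymous game with payoffs in $[0,1]$ has a well-supported $\epsilon$-Nash equilibrium with $O(\epsilon^{-\alpha})$ distinct mixed strategies, and that some $n$-player games require $\Omega(\min\{n,\epsilon^{-\alpha}\})$. The exponent is $2/3$ for two strategies and is below $2$ for every $s$. We also find the tight bound, in both $n$ and $\epsilon$, for equilibria that need not be well supported.

The same exponent governs oblivious algorithms, which sample unordered profiles without looking at the game: if $\mathrm{poly}(n)\cdot f(\epsilon)$ samples are allowed, the best possible $f$ is $2^{\Theta(\epsilon^{-\alpha})}$. For two strategies, this closes the gap between the exponent $2$ achieved by Daskalakis, 2008, and the lower bound $1/3$ proved, for games with three player types, by Daskalakis & Papadimitriou, 2009.

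## 1 Introduction

In an *anonymous game*, a player's payoff is determined by her own strategy and by how many of the others choose each strategy. The computation of approximate equilibria in these games is by now fairly well understood when the number $s$ of strategies is fixed. The first approximation schemes [6, 7, 3] were followed by algorithms whose running time is polynomial in the number $n$ of players and quasi-polynomial in $1/\epsilon$ [8, 4, 9]. Recent work rules out a fully polynomial scheme for three or more strategies, under hypotheses on the hardness of PPAD [13, 1].

One of these algorithms rests on a striking structural statement. Daskalakis [3] proved that a two-strategy game has an $\epsilon$-Nash equilibrium of one of two kinds. In the first kind, $O(1/\epsilon^3)$ players randomize, with probabilities from a grid of $O(1/\epsilon^2)$ points. In the second, everybody who randomizes does so in the same way. Thus a population with $n$ unrelated payoff functions can settle on a number of behaviors that does not depend on $n$. This suggests the following question: *How many distinct mixed strategies does an $\epsilon$-Nash equilibrium need?*

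Let us call the number of distinct mixed strategies in a profile its *diversity*. The theorem of [3] gives diversity $O(1/\epsilon^2)$ for two strategies, and the discretization of [7] gives $(1/\epsilon)^{O(s)}$ in general. Economists have asked related questions under the name of behavioral conformity, assuming that payoffs are suitably continuous [17]. It is also known that the distribution of the strategy counts can be approximated using only $\mathrm{polylog}(1/\epsilon)$ distinct mixed strategies [9], so one might hope for equilibria of polylogarithmic diversity. Finally, if players may put a little probability on bad strategies, then diversity $s$ is enough once $\epsilon$ exceeds a constant multiple of $n^{-1/3}$ [15], sharpening [10, 2].

In this paper, we answer the question up to constant factors for every fixed $s$. Let

$$\alpha=\frac{2(s-1)}{s+1}.$$

We show that the diversity needed in the worst $n$-player game is

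(a) $\Theta(\min\{n,\ \epsilon^{-\alpha}\})$ for $\epsilon$-Nash equilibria, in which only near-best responses are played;

(b) $\Theta(\min\{n,\ \epsilon^{-\alpha},\ 1+(\epsilon^3n)^{-(s-1)/2}\})$ for $\epsilon$-approximate Nash equilibria, in which only the expected regret is bounded.

A grid of mesh $\epsilon$ in the simplex has order $\epsilon^{-(s-1)}$ points, yet the exponent in (a) never reaches $2$. By (b), the rate $n^{-1/3}$ of [15] cannot be improved using any fixed number of mixed strategies, even if they are chosen after seeing the game.

Our methods also settle the power of *oblivious* algorithms, the class to which the algorithm of [3] belongs. Such an algorithm samples unordered collections of $n$ mixed strategies from a fixed distribution. It consults the game only to test whether a collection can be assigned to the players so as to form an approximate equilibrium. For two strategies, $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(1/\epsilon^2)}$ samples suffice [3]. Daskalakis and Papadimitriou [8] showed that a factor $2^{\Omega(\epsilon^{-1/3})}$ is necessary when there are three types of players. We show that the optimal factor is $2^{\Theta(\epsilon^{-2/3})}$ for two strategies and $2^{\Theta(\epsilon^{-\alpha})}$ in general, and our lower bound needs no types. As in [8], the cost measured here is the number of samples. The non-oblivious algorithms cited above remain faster.

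**Overview of Techniques:** Two players face different distributions only because each leaves herself out of the count. Suppose that $m$ players randomize substantially, so that the counts fluctuate by about $\sqrt m$. Then two players whose mixed strategies are within $\epsilon\sqrt m$ face distributions within about $\epsilon$. The number of players who can be told apart is therefore about

$$\min\{m,\ (\epsilon\sqrt m)^{-(s-1)}\},$$

which is largest at $m=\epsilon^{-\alpha}$.

For the upper bound, we cut the simplex into cells whose side lengths are adapted to a given equilibrium. A sum-of-squares estimate shows that only $O(\epsilon^{-\alpha})$ cells are occupied. Inside each cell, we replace the mixed strategies by a bounded number of distinct ones with the same low-order moments. Moment matching is a standard way to preserve the distribution of the total count [8, 5, 9], but removing a player destroys the match. We handle this by leaving one player of each cell untouched and comparing the others with her. The same sum-of-squares estimate reduces the analysis of oblivious algorithms to counting partitions into squares.

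For the lower bound, we start from an idea of [8]: a player is pushed to a prescribed mixed strategy if her payoff compares the count of the others with a private target. We truncate these payoffs at the scale $\sqrt m$, replace the extra types of [8] by a crowd of ordinary players, and analyze random targets by a volume argument.

## 2 Definitions and Notation

There are $n$ players and $s=d+1\ge2$ strategies, $0,1,\dots,d$. The number $s$ is fixed throughout, and **all implied constants, including the degrees of polynomials, may depend on $s$ but on nothing else**. We have

$$\alpha=\frac{2d}{d+2}\in[2/3,\,2),\qquad 2-\alpha=\frac4{d+2}.$$

Player $i$ gets payoff $u^i_b(x)\in[0,1]$ when she plays $b$ and $x=(x_0,\dots,x_d)$ counts the other players on each strategy. A *profile* $p=(p_1,\dots,p_n)$ gives each player a mixed strategy $p_i=(p_{i0},\dots,p_{id})$. Its *diversity* is $|\{p_1,\dots,p_n\}|$.

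A profile is an *$\epsilon$-Nash equilibrium* if every strategy in a player's support has expected payoff within $\epsilon$ of her best response. It is an *$\epsilon$-approximate Nash equilibrium* if no player can raise her expected payoff by more than $\epsilon$. The first notion implies the second. Let $D(n,\epsilon)$ be the least number such that every $n$-player game has an $\epsilon$-Nash equilibrium of at most that diversity. Define $D^*(n,\epsilon)$ likewise for $\epsilon$-approximate Nash equilibria.

An *unordered profile* is a multiset of $n$ mixed strategies. Following [8], an *oblivious algorithm* is a distribution over unordered profiles that depends only on $n$, $s$ and $\epsilon$. A sample *succeeds* on a game if some ordering of it is an $\epsilon$-Nash equilibrium. The cost of the algorithm is the reciprocal of its worst-case probability of success.

We identify a distribution over count vectors with its generating polynomial in $z_0,\dots,z_d$. In particular, $p_i$ is identified with $\sum_b p_{ib}z_b$. We write

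$$P=\prod_i p_i,\qquad P_{-J}=\prod_{i\notin J}p_i,\qquad P_{-i}=P_{-\{i\}},$$

and similarly $Q,Q_{-J},Q_{-i}$ for a profile $q$. Thus $P_{-i}$ is the distribution faced by player $i$.

For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For two distributions, $\|F-G\|$ is twice their total variation distance. Since payoffs lie in $[0,1]$, replacing $F$ by $G$ changes an expected payoff by at most $\|F-G\|/2$. This gives the usual transfer principle.

**Lemma 2.1** *Let $p$ be a Nash equilibrium. If $\operatorname{supp}q_i\subseteq\operatorname{supp}p_i$ and $\|P_{-i}-Q_{-i}\|\le\epsilon$ for all $i$, then $q$ is an $\epsilon$-Nash equilibrium.*

Finally, two lists of points $x_1,\dots,x_m$ and $y_1,\dots,y_m$ *match to order $L$* if $\sum_if(x_i)=\sum_if(y_i)$ for every polynomial $f$ of degree at most $L$.

## 3 Statement of Results

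### 3.1 A Probabilistic Lemma

Our upper bound on diversity comes from the following statement, which is proved in Sections 4–6.

**Theorem 3.1** *For every profile $p$ and every $\epsilon\in(0,1)$, there is a profile $q$ such that*

1. *$\|P-Q\|\le\epsilon$, and $\|P_{-i}-Q_{-i}\|\le\epsilon$ for all $i$;*
2. *$\operatorname{supp}q_i\subseteq\operatorname{supp}p_i$ for all $i$;*
3. *$q$ has diversity $O(\epsilon^{-\alpha})$.*

*For rational $p$ and $\epsilon$, such a $q$ can be computed in time polynomial in the input length and $1/\epsilon$.*

### 3.2 The Diversity of Equilibria

**Theorem 3.2** *For all $n\ge1$ and $\epsilon\in(0,1)$,*

$$D(n,\epsilon)=\Theta\big(\min\{n,\ \epsilon^{-\alpha}\}\big),\qquad D^*(n,\epsilon)=\Theta\big(\min\{n,\ \epsilon^{-\alpha},\ 1+(\epsilon^3n)^{-d/2}\}\big).$$

*Proof of Theorem 3.2:* Clearly $D^*\le D\le n$. Applying Theorem 3.1 to a Nash equilibrium and using Lemma 2.1 gives $D=O(\epsilon^{-\alpha})$. A variant of the same construction, given as Lemma A.1 in the appendix, shows that $D^*=O(1+(\epsilon^3n)^{-d/2})$. The lower bounds are proved in Section 8.2. ∎

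### 3.3 An Optimal Oblivious PTAS

**Theorem 3.3**

1. *For all $n$ and $\epsilon\in(0,1)$, there is a list of $\mathrm{poly}(n)\cdot2^{O(\epsilon^{-\alpha})}$ unordered profiles such that, on every $n$-player game, some member of the list succeeds. Sampling uniformly from the list is thus an oblivious algorithm of at most this cost.*
2. *For every sufficiently small $\epsilon$, there is $n_0=\Theta(\epsilon^{-\alpha})$ such that, for all $n\ge n_0$, every oblivious algorithm has cost $2^{\Omega(\epsilon^{-\alpha})}$. For $n=n_0$, this holds even if $\epsilon$-approximate Nash equilibria count as successes.*

The two parts are proved in Sections 7 and 8.3. We make no claim about the time needed to generate the list.

The theorem carries over to a fixed number of player types, where payoffs depend on the counts within each type. The proof of Part 1 approximates an arbitrary profile, so it can be applied to each type separately, and the errors add. Part 2 persists because a game may ignore the types.

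## 4 Overview of the Proof of Theorem 3.1

In all upper bounds, it suffices to obtain error $O(\epsilon)$ for $\epsilon$ below a constant that depends on $s$, and then to rescale $\epsilon$. We assume from now on that $\epsilon$ is this small. Let $\tau$ be the largest integer power of $2$ with

$$\tau\le\epsilon^{1/(2d)}.$$

The construction of $q$ has two stages.

**Stage 1:** We partition the players into $O(\epsilon^{-\alpha})$ cells. Players in the same cell have the same support, have mixed strategies within $O(\tau)$, and face distributions within $O(\epsilon)$. See Section 5.

**Stage 2:** In each cell, one player, the *anchor*, keeps her mixed strategy. The others receive $O(1)$ distinct mixed strategies, in such a way that their product changes by only $O(\epsilon^3)$. Summing over the cells, the distribution faced by an anchor changes by $O(\epsilon)$. Every other player faces nearly the same distribution as her anchor, both before and after the change. See Section 6.

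## 5 Details of Stage 1

Fix a profile $p$. Let $a(i)$ be the most likely strategy of player $i$, with ties broken by index, so that $p_{i,a(i)}\ge1/s$. For $b\ne a$, let

$$\lambda_{ab}=\sum_{i:\,a(i)=a}p_{ib}.$$

Let $H_{ab}$ be the largest integer power of $2$ that is at most $\epsilon\sqrt{1+\lambda_{ab}}$, and let $h_{ab}=\min\{H_{ab},\tau\}$.

Given side lengths $\ell=(\ell_{ab})$, the *$\ell$-label* of player $i$ is the triple $(a,A,k)$, where

$$a=a(i),\qquad A=\operatorname{supp}p_i,\qquad k=\big(\lfloor p_{ib}/\ell_{ab}\rfloor\big)_{b\ne a}\in\mathbb Z_{\ge0}^d.$$

We call $k$ the *index* of the label and write $|k|$ for its Euclidean length. The players with a given $\ell$-label, if there are any, form an *$\ell$-cell*.

We use three choices of $\ell$: the lengths $H$, the lengths $h$, and the constant length $\tau$. All of them are powers of $2$, so the $h$-label determines both the $H$-label and the $\tau$-label. The cells of Stage 1 are the $h$-cells.

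**Lemma 5.1** *The following hold.*

1. *The sum of $|k|^2$ over the $H$-labels of all $n$ players is $O(\epsilon^{-2})$.*
2. *The number $M$ of $h$-cells is $O(\epsilon^{-\alpha})$.*
3. *The sum $T$ of $|k|^2$ over the $M$ distinct $h$-labels is $O(\epsilon^{-2})$.*

*Proof of Lemma 5.1:* For each $b\ne a$,

$$\sum_{i:\,a(i)=a}\frac{p_{ib}^2}{H_{ab}^2}\le\frac{4\lambda_{ab}}{\epsilon^2(1+\lambda_{ab})}\le\frac4{\epsilon^2}.$$

This proves Part 1.

Each coordinate of a player's $h$-index either equals that coordinate of her $H$-index or is at most $1/\tau$. Also $\tau^{-2}\le4\epsilon^{-1/d}\le4\epsilon^{\alpha-2}$. Choosing one player from each $h$-cell, we get

$$T=O\big(\epsilon^{-2}+M\epsilon^{\alpha-2}\big).\tag{1}$$

Suppose that $M\ge\epsilon^{-\alpha}$, since otherwise Part 2 holds already. By (1), $T/M=O(\epsilon^{-4/(d+2)})$. By Markov's inequality, at least $M/2$ of the $h$-labels have $|k|=O(\epsilon^{-2/(d+2)})$. There are only $O(\epsilon^{-2d/(d+2)})$ possible labels with such an index, which proves Part 2. Part 3 now follows from (1). ∎

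To compare players in the same cell, we use a standard smoothing estimate; compare [14]. Its proof is in the appendix.

**Lemma 5.2** *Let $v_1,\dots,v_m$ be mixed strategies, let $a\ne b$, and let $\lambda=\sum_j\min\{v_{ja},v_{jb}\}$. Then*

$$\Big\|(z_a-z_b)\prod_jv_j\Big\|\le\frac3{\sqrt{1+\lambda}}.$$

Call a profile $q$ *compatible* with $p$ if $q_{i,a(i)}\ge1/(2s)$ for all $i$, and $\sum_{i:a(i)=a}q_{ib}\ge\lambda_{ab}$ for all $b\ne a$. Here $a(i)$ and $\lambda_{ab}$ are still those of $p$. In particular, $p$ is compatible with itself.

**Lemma 5.3** *Let $q$ be compatible with $p$, and let $J$ be a set of at most $2d$ players. Let $v,v'$ be mixed strategies such that, for some $a$, $|v_b-v'_b|\le H_{ab}$ for all $b\ne a$. Then*

$$\|(v-v')Q_{-J}\|=O(\epsilon).$$

*In particular, if $q_i,q_j$ are such a pair, then $\|Q_{-i}-Q_{-j}\|=O(\epsilon)$.*

*Proof of Lemma 5.3:* If $a(j)=a$, then $\min\{q_{ja},q_{jb}\}\ge q_{jb}/(2s)$. Hence

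$$\sum_{j\notin J}\min\{q_{ja},q_{jb}\}\ge\frac{\max\{0,\lambda_{ab}-2d\}}{2s}.$$

By Lemma 5.2, $\|(z_b-z_a)Q_{-J}\|=O((1+\lambda_{ab})^{-1/2})$. The first claim follows by writing $v-v'=\sum_{b\ne a}(v_b-v'_b)(z_b-z_a)$. The second follows from the identity

$$Q_{-i}-Q_{-j}=(q_j-q_i)\,Q_{-\{i,j\}}\qquad(i\ne j).\tag{2}$$

∎

## 6 Details of Stage 2

### 6.1 Matching Moments with Few Distinct Points

The next lemma is a version, for boxes, of the degree principle for multisymmetric polynomials [11]. Principles of this kind were applied to distributions of counts in [9]. We include a proof because we need the new points to stay in the box.

**Lemma 6.1** *Let $B=\prod_{b=1}^d[l_b,r_b]$, where $l_b=r_b$ is allowed, and let $L\ge1$. Every list $x_1,\dots,x_m\in B$ matches to order $L$ some list $y_1,\dots,y_m\in B$ with at most $(L+2)^d$ distinct points.*

*Proof of Lemma 6.1:* For $R>0$, let $(y_1,\dots,y_m)\in B^m$ minimize

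$$\sum_{i,b}y_{ib}^{L+1}+R\sum_{\beta}\Big(\sum_iy_i^\beta-\sum_ix_i^\beta\Big)^2,$$

where $\beta$ ranges over the multi-indices of total degree at most $L$. At the minimizer, the derivative with respect to $y_{ib}$ equals $(L+1)y_{ib}^L+\partial_bg(y_i)$, for a polynomial $g$ of degree at most $L$ that does not depend on $i$. This derivative vanishes unless $y_{ib}\in\{l_b,r_b\}$. Hence every point $y$ of the set $Y=\{y_1,\dots,y_m\}$ satisfies

$$(y_b-l_b)(y_b-r_b)\big((L+1)y_b^L+\partial_bg(y)\big)=0,\qquad b=1,\dots,d.$$

On $Y$, these equations express each $y_b^{L+2}$ as a polynomial of smaller total degree. By repeated substitution, every polynomial agrees on $Y$ with one of degree at most $L+1$ in each variable. Polynomials realize all functions on a finite set, so $|Y|\le(L+2)^d$.

Now let $R\to\infty$. Comparison with the choice $y_i=x_i$ shows that the moment discrepancies tend to $0$. Having at most $(L+2)^d$ distinct points is a closed condition on $B^m$. So any limit point of the minimizers is the required list. ∎

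### 6.2 From Moments to Distributions

We next expand a product of mixed strategies around the multinomial distribution with the same mean. This expansion, and estimates of the following kind, are due to Roos [16]; see also [8, 5, 12]. The appendix contains a short proof of the form we need.

**Lemma 6.2** *Let the mixed strategies $p_1,\dots,p_m$ and $q_1,\dots,q_m$ match to order $L\ge2$. Suppose that $|p_{ib}-p_{jb}|\le w$ for all $i,j,b$, where $esw\le1/4$. Then*

$$\Big\|\prod_ip_i-\prod_iq_i\Big\|\le4(esw)^{(L+1)/2}.$$

### 6.3 Concluding Stage 2

Set $L=12d$. Consider an $h$-cell with label $(a,A,k)$. Choose any of its players $j$ as the anchor, and set $q_j=p_j$. Let $C$ be the set of its remaining players.

The vectors $(p_{ib})_{b\ne a}$ of the cell lie in the box whose $b$-th side is $[k_bh_{ab},(k_b+1)h_{ab}]$ if $b\in A$, and $\{0\}$ otherwise. Apply Lemma 6.1 in this box to the players of $C$. This gives vectors $(q_{ib})_{b\ne a}$, which we complete by setting

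$$q_{ia}=1-\sum_{b\ne a}q_{ib}\ \ge\ \frac1s-d\tau\ \ge\ \frac1{2s}.$$

Doing this in every cell defines $q$. Property 2 of Theorem 3.1 holds by the choice of the boxes. The diversity of $q$ is at most $M(1+(L+2)^d)$, which gives Property 3. First moments are preserved in each cell, so $q$ is compatible with $p$.

By Lemma 6.2 with $w=d\tau$, each cell satisfies

$$\Big\|\prod_{i\in C}p_i-\prod_{i\in C}q_i\Big\|=O(\tau^{6d})=O(\epsilon^3).\tag{3}$$

There are $M=O(\epsilon^{-2})$ cells. Changing them one at a time gives $\|P-Q\|=O(\epsilon)$, and also $\|P_{-j}-Q_{-j}\|=O(\epsilon)$ for every anchor $j$. For any other player $i$ in the cell of $j$,

$$\|P_{-i}-Q_{-i}\|\le\|P_{-i}-P_{-j}\|+\|P_{-j}-Q_{-j}\|+\|Q_{-j}-Q_{-i}\|=O(\epsilon),$$

where Lemma 5.3 bounds the first and last terms. This proves Property 1.

It remains to compute such a profile. Let $\zeta$ be the largest integer power of $2$ that is at most $\epsilon^3/n$. For $i\in C$, round the coordinates $q_{ib}$, $b\ne a$, up to multiples of $\zeta$, and adjust $q_{ia}$ accordingly. The points stay in the box, their sums in these coordinates do not decrease, and (3) remains true.

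In each cell, we therefore enumerate all multisets of $|C|$ grid points of the box that have at most $(L+2)^d$ distinct points and whose coordinate sums are at least the original ones. There are $\mathrm{poly}(n/\epsilon)$ of them, and each product can be expanded in polynomial time. We keep the one that minimizes the left side of (3). The resulting profile is compatible with $p$, so the argument above applies to it. This completes the proof of Theorem 3.1. ∎

## 7 Details of the Oblivious Algorithm

We prove Part 1 of Theorem 3.3. Writing down the mixed strategies of Theorem 3.1 with their multiplicities would cost a logarithmic factor in the exponent. Instead, we attach to every profile a short *signature*, and put on the list one profile for each signature that occurs.

### 7.1 Counting Signatures

We need a known covering theorem and a count of partitions into squares. The latter is proved in the appendix.

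**Theorem 7.1 ([8] for $s=2$; [9, Theorem 1.4] for $s>2$)** *For every $m$ and $\epsilon\in(0,1/4)$, there is a set of $\mathrm{poly}(m)\cdot2^{\mathrm{polylog}(1/\epsilon)}$ distributions such that every product of $m$ mixed strategies is within total variation distance $\epsilon$ of one of them.*

**Lemma 7.2** *For $T\ge1$, the number of multisets of nonzero vectors $k\in\mathbb Z^d_{\ge0}$ with $\sum|k|^2\le T$ is $2^{O(T^{d/(d+2)})}$.*

Given a profile $p$, choose $2d$ players from each $\tau$-cell, or all of its players if it has fewer. In this section, these are the anchors. There are $O(\tau^{-d})=O(\epsilon^{-1/2})$ possible $\tau$-labels, and hence $O(\epsilon^{-1/2})$ anchors. The signature of $p$ consists of

(i) the side lengths $H_{ab}$;

(ii) the number of players with each $H$-label;

(iii) the set of $h$-labels that occur;

(iv) for each $\tau$-label, the list of its anchors' mixed strategies, with coordinates rounded down to multiples of $\epsilon^2$;

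(v) a member of the set in Theorem 7.1 that approximates the product of the mixed strategies of the non-anchors.

Item (i) has $O(\log 2n)^{sd}$ possible values. In item (ii), the $O(1)$ labels of index $0$ contribute a factor $\mathrm{poly}(n)$. The other labels contribute $2^{O(\epsilon^{-\alpha})}$, by Part 1 of Lemma 5.1 and by Lemma 7.2 applied to each pair $(a,A)$. In the same way, Part 3 of Lemma 5.1 leaves $2^{O(\epsilon^{-\alpha})}$ values for item (iii). Item (iv) takes $O(\epsilon^{-1/2}\log(1/\epsilon))$ bits, and item (v) has $\mathrm{poly}(n)\cdot2^{\mathrm{polylog}(1/\epsilon)}$ values. Since $\alpha\ge2/3$, there are $\mathrm{poly}(n)\cdot2^{O(\epsilon^{-\alpha})}$ signatures.

### 7.2 Profiles with the Same Signature

**Lemma 7.3** *Let $p$ and $q$ have the same signature. If player $i$ has the same $h$-label in $p$ as player $i^*$ has in $q$, then $\|P_{-i}-Q_{-i^*}\|=O(\epsilon)$.*

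*Proof of Lemma 7.3:* By (iv), we may renumber the players of $q$ so that the two profiles have the same anchors, with the same $\tau$-labels, and $\|p_j-q_j\|\le s\epsilon^2$ for each anchor $j$. Together with (v), this gives

$$\|P_{-J}-Q_{-J}\|=O(\epsilon)\quad\text{for every set $J$ of anchors.}\tag{4}$$

By (i), Lemma 5.3 applies to the pair $p_i,q_{i^*}$ in both profiles. Thus, whenever $|J|\le2d$,

$$\|(p_i-q_{i^*})P_{-J}\|=O(\epsilon),\qquad\|(p_i-q_{i^*})Q_{-J}\|=O(\epsilon).\tag{5}$$

Suppose first that $i$ is an anchor. Then $\|P_{-i}-Q_{-i}\|=O(\epsilon)$ by (4). Also $\|Q_{-i}-Q_{-i^*}\|=O(\epsilon)$, by (2), (5) and $\|p_i-q_i\|\le s\epsilon^2$. The case where $i^*$ is an anchor is symmetric.

If neither is an anchor, their common $\tau$-label has $r=2d$ anchors $j_1,\dots,j_r$. Let $J_t=\{j_1,\dots,j_t\}$, with $J_0=\emptyset$. As in (2),

$$P_{-(J_{t-1}\cup\{i\})}=P_{-J_t}+(p_{j_t}-p_i)\,P_{-(J_t\cup\{i\})}.$$

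Iterating gives a form of Newton's interpolation formula:

$$P_{-i}=\sum_{t=1}^rP_{-J_t}\prod_{l<t}(p_{j_l}-p_i)\ +\ P_{-(J_r\cup\{i\})}\prod_{l\le r}(p_{j_l}-p_i).\tag{6}$$

The last term has norm at most $(2d\tau)^{2d}=O(\epsilon)$. The same expansion and bound hold for $Q_{-i^*}$.

We compare the other terms of the two expansions. In the $t$-th term of (6), replace $p_i$ by $q_{i^*}$, one factor at a time. Each difference of mixed strategies has norm at most $2$, so by (5) each replacement costs $O(\epsilon)$. Next replace each $p_{j_l}$ by $q_{j_l}$, at cost $O(\epsilon^2)$. Finally replace $P_{-J_t}$ by $Q_{-J_t}$, at cost $O(\epsilon)$ by (4). The result is the $t$-th term of the expansion of $Q_{-i^*}$. ∎

Now let $p$ be a Nash equilibrium of a given game, and let $q$ be the profile on the list with the same signature. By (ii), we can reorder $q$ so that every player has the same $H$-label, and hence the same support, in both profiles.

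Fix a player $i$. By (iii), some player $i^*$ has in $q$ the $h$-label that $i$ has in $p$. Then $i$ and $i^*$ lie in the same $H$-cell of $q$. Lemmas 7.3 and 5.3 give

$$\|P_{-i}-Q_{-i}\|\le\|P_{-i}-Q_{-i^*}\|+\|Q_{-i^*}-Q_{-i}\|=O(\epsilon).$$

By Lemma 2.1, $q$ is an $O(\epsilon)$-Nash equilibrium. This proves Part 1 of Theorem 3.3. ∎

## 8 The Lower Bounds

### 8.1 A Family of Games

Let $m\ge121$ be an integer and let $n\ge n_0:=(16d+1)m$. Set

$$W=\lceil40\sqrt m\,\rceil\le4m,\qquad\psi(x)=\max\{-W,\ \min\{W,\ x-8m\}\}.$$

We specify *scores* in $[-2W,2W]$; a score $v$ stands for the payoff $\frac12+\frac v{4W}$. Strategy $0$ gives every player score $0$. A strategy is *forbidden* to a player if it always gives her score $-2W$. There are three kinds of players.

- There are $m$ *probes*. Each has a *target* $t\in[-3,3]^d$ and scores $\psi(x_b)-t_b$ from strategy $b\ge1$.
- For each $b\ge1$, there are $16m$ *$b$-regulators*. They score $-\psi(x_b)$ from strategy $b$, and their other nonzero strategies are forbidden.
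- The remaining $n-n_0$ players are *idle*. All their nonzero strategies are forbidden.

Given a profile $p$ and $b\ge1$, let $S_b$ be the number of players who play $b$, and let $S_b^{-i}$ be this number without player $i$. Define

$$F_b=\mathbb E\,\psi(S_b),\qquad f_i=\big(\mathbb E\,\psi(S_b^{-i})\big)_{b=1}^d.$$

With $\gamma=1/(16d)$, the *window* of $p$ is the cube

$$K=\prod_{b=1}^d[F_b-2\gamma,\ F_b-\gamma].$$

The window and the set $\{f_1,\dots,f_n\}$ depend only on the unordered profile, and not on the targets. Players with the same mixed strategy have the same $f_i$. Finally, let

$$\delta=4W\epsilon,\qquad\rho=32d\,\delta=\Theta(\epsilon\sqrt m).$$

**Lemma 8.1** *Assume $\delta\le1/(64d^2)$. Suppose that either $p$ is an $\epsilon$-Nash equilibrium, or $p$ is an $\epsilon$-approximate Nash equilibrium and $\epsilon n\le m$. Then $K\subseteq[-3,3]^d$, and every probe $i$ whose target $t$ lies in $K$ satisfies $|f_i-t|_\infty\le\rho$.*

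*Proof of Lemma 8.1:* Let $v_b$ be the expected score of a player $i$ from strategy $b$, and let $v^*=\max_bv_b\ge0$. Under either hypothesis,

$$\sum_{b=0}^dp_{ib}(v^*-v_b)\le\delta.\tag{7}$$

So each player uses forbidden strategies with probability at most $2\epsilon$, and in an $\epsilon$-Nash equilibrium she never uses them. In both cases, the expected number of players on forbidden strategies is at most $2m$.

Fix $b\ge1$. Then $\mu_b:=\mathbb ES_b\le m+16m+2m=19m$. Hence $S_b$ and all the $S_b^{-i}$ have standard deviation at most $\sqrt{19m}\le W/8$. Since $\psi$ is $1$-Lipschitz,

$$|F_b-\psi(\mu_b)|\le W/8.\tag{8}$$

Conditioning on the choice of player $i$ gives

$$F_b=f_{ib}+p_{ib}\kappa_{ib},\qquad\text{where }\kappa_{ib}=\Pr\big[-W\le S_b^{-i}-8m\le W-1\big].\tag{9}$$

We first show that the regulators keep $F_b$ in $[-1,2]$.

- If $F_b>2$, then by (9) every $b$-regulator has $v_b<-1$. By (7), she plays $b$ with probability at most $\delta\le1/16$. So $\mu_b\le4m$ and $\psi(\mu_b)=-W$, contradicting (8).
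- If $F_b<-1$, then every $b$-regulator has $v_b>1$, while her other strategies score at most $0$. By (7), she plays $b$ with probability at least $15/16$. So $\mu_b\ge15m$ and $\psi(\mu_b)=W$, again contradicting (8).

It follows that $K\subseteq[-3,3]^d$. By (8), we also get $|\psi(\mu_b)|\le2+W/8<W$, so $|\mu_b-8m|\le2+W/8$. The mean of $S_b^{-i}$ is therefore within $3+W/8$ of $8m$, and Chebyshev's inequality gives $\kappa_{ib}\ge1/2$ for every $i$.

Now let $i$ be a probe with target $t\in K$. For $b\ge1$,

$$v_b=f_{ib}-t_b=(F_b-t_b)-p_{ib}\kappa_{ib},\qquad\gamma\le F_b-t_b\le2\gamma.$$

If $p_{ib}\ge1/(2d)$ for some $b\ge1$, then $v_b\le-1/(8d)$, and the left side of (7) is at least $1/(16d^2)>\delta$. Hence $p_{i0}>1/2$, and (7) gives $v^*\le2\delta$.

For every $b\ge1$, we thus have $v_b\le2\delta$, which forces $p_{ib}\ge\gamma-2\delta\ge\gamma/2$. Using (7) once more, $-v_b\le2\delta/\gamma=\rho$. So $|f_{ib}-t_b|=|v_b|\le\rho$. ∎

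### 8.2 Targets on a Grid

We prove the lower bounds of Theorem 3.2. We claim that, for every integer $m$ with $1\le m\le n/(16d+1)$,

$$D(n,\epsilon)=\Omega\big(\min\{m,\ (\epsilon\sqrt m)^{-d}\}\big),\tag{10}$$

and that the same bound holds for $D^*(n,\epsilon)$ if $m\ge\epsilon n$.

If $m<121$ or $\delta>1/(64d^2)$, the minimum in (10) is $O(1)$ and the claim is trivial. Otherwise, let $g=\lfloor\min\{m^{1/d},1/\rho\}\rfloor\ge1$. Cut $[-3,3]^d$ into $g^d$ equal cubes, and make each center the target of at least one probe.

In any equilibrium covered by Lemma 8.1, the window contains at least $\lfloor\gamma g/6\rfloor^d$ centers. Distinct centers are at $\ell_\infty$-distance at least $6/g>2\rho$. So the corresponding probes have distinct vectors $f_i$, and hence distinct mixed strategies. The diversity is at least $\max\{1,\lfloor\gamma g/6\rfloor^d\}=\Omega(g^d)$, which proves the claim.

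To finish, we may assume that $n$ and $1/\epsilon$ exceed a large constant, since otherwise both expressions in Theorem 3.2 are $\Theta(1)$. Note that $(\epsilon\sqrt m)^{-d}=\epsilon^{-\alpha}$ at $m=\epsilon^{-\alpha}$. The bound on $D$ follows from (10) with $m$ equal to

$$m_0=\big\lfloor\min\{n/(16d+1),\ \epsilon^{-\alpha}\}\big\rfloor.$$

For $D^*$, take $m=\max\{m_0,\lceil\epsilon n\rceil\}$, which is at most $n/(16d+1)$. Since $m\le2\max\{\epsilon^{-\alpha},\epsilon n\}$, we have

$$(\epsilon\sqrt m)^{-d}=\Omega\big(\min\{\epsilon^{-\alpha},\ (\epsilon^3n)^{-d/2}\}\big).$$

Together with $m\ge m_0$ and $D^*\ge1$, this gives the stated bound. ∎

### 8.3 Random Targets

We prove Part 2 of Theorem 3.3. Let $m=\lfloor c\,\epsilon^{-\alpha}\rfloor$. Then

$$(n_0+1)(2\rho)^d=O\big(m^{1+d/2}\epsilon^d\big)=O\big(c^{1+d/2}\big).$$

Choose the constant $c>0$ so that this quantity is at most $\gamma^d/2$. For sufficiently small $\epsilon$, we have $m\ge121$, $\delta\le1/(64d^2)$ and $\epsilon n_0\le m$. So Lemma 8.1 covers $\epsilon$-Nash equilibria for all $n\ge n_0$, and $\epsilon$-approximate Nash equilibria for $n=n_0$.

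Draw the $m$ targets independently and uniformly from $[-3,3]^d$. Fix an unordered profile that succeeds for at least one choice of targets. Its window $K$ lies in $[-3,3]^d$. Its diversity is at most $n_0+1$, because idle players play $0$ in an $\epsilon$-Nash equilibrium and there are none when $n=n_0$.

Let $K'$ be the set of points of $K$ at $\ell_\infty$-distance more than $\rho$ from every $f_i$. This set does not depend on the targets, and its volume is at least

$$\gamma^d-(n_0+1)(2\rho)^d\ge\gamma^d/2.$$

By Lemma 8.1, the profile succeeds only if no target falls in $K'$. This has probability at most

$$\Big(1-\frac{\gamma^d}{2\cdot6^d}\Big)^m=2^{-\Omega(\epsilon^{-\alpha})}.$$

Averaging over the distribution of any oblivious algorithm, we find a choice of targets on which the algorithm succeeds with at most this probability. ∎

# APPENDIX

## A Missing Proofs

*Proof of Lemma 5.2:* Write $v_j$ as a mixture that gives weight $2\min\{v_{ja},v_{jb}\}$ to $(z_a+z_b)/2$, and the remaining weight to some mixed strategy. Then $\prod_jv_j$ is a mixture of terms of the form $((z_a+z_b)/2)^N$ times a distribution. Here $N$ is a sum of independent indicators with $\mathbb EN=2\lambda$. By unimodality of the binomial coefficients,

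$$\Big\|(z_a-z_b)\Big(\frac{z_a+z_b}2\Big)^N\Big\|=2\binom N{\lfloor N/2\rfloor}2^{-N}\le\frac2{\sqrt{N+1}}.$$

Moreover,

$$\mathbb E\frac1{N+1}=\int_0^1\mathbb E\,t^N\,dt\le\int_0^1e^{-2\lambda(1-t)}\,dt\le\min\Big\{1,\frac1{2\lambda}\Big\}.$$

By Jensen's inequality, the norm in the lemma is at most $2\min\{1,(2\lambda)^{-1/2}\}\le3/\sqrt{1+\lambda}$. ∎

*Proof of Lemma 6.2:* Let $c=\frac1m\sum_ip_i=\frac1m\sum_iq_i$. Discard the coordinates with $c_b=0$, in which all the $p_i$ and $q_i$ vanish. Let $g_i=p_i-c$ and

$$\theta=\frac1m\sum_{i,b}\frac{g_{ib}^2}{c_b}.$$

With $l_b=\min_ip_{ib}$, we have $\frac1m\sum_ig_{ib}^2\le\frac1m\sum_i(p_{ib}-l_b)^2\le wc_b$. So $\theta\le sw$. Since $L\ge2$, the $q_i$ give the same value of $\theta$.

Expand

$$\prod_ip_i=\sum_{k=0}^mc^{m-k}E_k,$$

where $E_k$ is the $k$-th elementary symmetric polynomial in the linear forms $g_i$. By Newton's identities, the terms with $k\le L$ are determined by the power sums $\sum_ig_i^j$ with $j\le L$. They are therefore the same for the $q_i$. It suffices to prove, for $1\le k\le m$, that

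$$\|c^{m-k}E_k\|\le(e\theta)^{k/2}.\tag{11}$$

Indeed, the same bound then holds for the $q_i$, and summing both over $k>L$ gives the lemma.

Let the $Z_b$ be independent circular complex Gaussians with $\mathbb E|Z_b|^2=1/c_b$. For a homogeneous polynomial $G=\sum_\beta G_\beta z^\beta$ of degree $m$, we have $\mathbb E|G(Z)|^2=\sum_\beta|G_\beta|^2\beta!/c^\beta$. Since $\sum_\beta c^\beta/\beta!=1/m!$, the Cauchy–Schwarz inequality gives

$$\|G\|^2\le\mathbb E|G(Z)|^2/m!.$$

The variable $c(Z)$ is a standard complex Gaussian. It is independent of the vector $(g_i(Z))_i$, because $\mathbb E\,g_i(Z)\overline{c(Z)}=\sum_bg_{ib}=0$. Hence

$$\|c^{m-k}E_k\|^2\le\frac{(m-k)!}{m!}\,\mathbb E|E_k(Z)|^2.$$

Let $V=\sum_i|g_i(Z)|^2$. We have $\sum_ig_i=0$, and $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ for all complex $u$. So $|\prod_i(1+tg_i(Z))|\le e^{|t|^2V/2}$ for all complex $t$. Cauchy's estimate on the circle $|t|^2=k/V$ gives $|E_k(Z)|^2\le(eV/k)^k$, which is also true when $V=0$.

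By Minkowski's inequality, $(\mathbb EV^k)^{1/k}\le(k!)^{1/k}\sum_i\mathbb E|g_i(Z)|^2=(k!)^{1/k}m\theta$. Therefore

$$\|c^{m-k}E_k\|^2\le\binom mk^{-1}\Big(\frac{em\theta}k\Big)^k\le(e\theta)^k,$$

which is (11). ∎

*Proof of Lemma 7.2:* We use the classical generating function bound for partitions. For any $\eta>0$, the number in question is at most $e^{\eta T}\prod_{k\ne0}(1-e^{-\eta|k|^2})^{-1}$. Since $\sum_{l\ge0}e^{-ul^2}\le1+u^{-1/2}$ for $u>0$, the logarithm of the product is

$$\sum_{j\ge1}\frac1j\sum_{k\ne0}e^{-j\eta|k|^2}\le\sum_{j\ge1}\frac{(1+(j\eta)^{-1/2})^d-1}j\le(1+\eta^{-1/2})^d\sum_{j\ge1}j^{-3/2}.$$

Take $\eta=T^{-2/(d+2)}$. ∎

The last lemma supplies the remaining upper bound in Theorem 3.2. It combines our anchors with two ideas from [10, 2]: forcing every player to randomize a little, and comparing the resulting distributions through their Fourier transforms.

**Lemma A.1** $D^*(n,\epsilon)=O\big(1+(\epsilon^3n)^{-d/2}\big)$.

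*Proof of Lemma A.1:* As in Section 4, we assume that $\epsilon$ is small and aim for error $O(\epsilon)$. If $n\le\epsilon^{-5/3}$, then $(\epsilon^3n)^{-d/2}\ge\epsilon^{-2d/3}\ge\epsilon^{-\alpha}$, and the claim follows from $D=O(\epsilon^{-\alpha})$. So assume $\epsilon>n^{-3/5}$. In particular, $n$ is large.

Apply Nash's theorem to the game in which each choice is replaced, with probability $\epsilon$, by a uniformly random one. This gives a profile $p$ with all coordinates at least $\epsilon/s$, in which every strategy of $A_i=\{b:p_{ib}>\epsilon/s\}$ is a best response to $P_{-i}$. Note that $a(i)\in A_i$.

Let $\ell=\min\{\epsilon\sqrt{\epsilon n},\ 1/(2sd)\}$. Group the players by $a=a(i)$, by $A=A_i$, and by the numbers $k_b=\lfloor(p_{ib}-\epsilon/s)/\ell\rfloor$, $b\ne a$. There are $O(\ell^{-d})=O(1+(\epsilon^3n)^{-d/2})$ groups.

In each group, keep one anchor unchanged and apply Lemma 6.1 to the other players, with $L=5d+20$. Use the box whose $b$-th side is $\epsilon/s+[k_b\ell,(k_b+1)\ell]$ if $b\in A$, and $\{\epsilon/s\}$ otherwise. As in Section 6.3, the remaining coordinate satisfies $q_{ia}\ge1/(2s)$. The resulting profile $q$ has diversity $O(\ell^{-d})$ and all coordinates at least $\epsilon/s$. Each $q_i$ puts mass at most $\epsilon$ outside $A_i$. So $q$ is an $O(\epsilon)$-approximate Nash equilibrium, provided that $\|P_{-i}-Q_{-i}\|=O(\epsilon)$ for all $i$.

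If $i$ belongs to the group of the anchor $j$, then (2) and Lemma 5.2 bound both $\|P_{-i}-P_{-j}\|$ and $\|Q_{-i}-Q_{-j}\|$ by $O(\ell/\sqrt{\epsilon n})=O(\epsilon)$. It remains to compare $P_{-j}$ and $Q_{-j}$, whose lists of factors match to order $L$. We evaluate them at $z_0=1$ and $z_b=\exp(\sqrt{-1}\,\xi_b)$, where $\xi\in[-\pi,\pi]^d$. Let $v$ denote any of the factors.

- Suppose that $|\xi|_\infty\ge n^{-1/10}$. If $a$ is the most likely strategy of $v$, then $|z_a-z_b|\ge|\xi|_\infty/\pi$ for some $b$. Hence
$$|v(z)|^2=1-\sum_{b<b'}v_bv_{b'}|z_b-z_{b'}|^2\le1-\frac{\epsilon\,n^{-1/5}}{\pi^2s^2}.$$
Since $\epsilon>n^{-3/5}$, both products have modulus at most $\exp(-\Omega(n^{1/5}))$.

- Suppose that $|\xi|_\infty<n^{-1/10}$. Then $|v(z)-1|\le n^{-1/10}\le1/2$. Expand $\log v(z)$ in powers of $v(z)-1$. The first $L$ terms form a polynomial of degree at most $L$ in $v$, so their sums over the two lists agree. The logarithms of the two products thus differ by $O(n^{1-(L+1)/10})$. These logarithms have nonpositive real parts, so the products differ by no more than that.

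The polynomial $P_{-j}-Q_{-j}$ has at most $n^d$ coefficients. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\|P_{-j}-Q_{-j}\|=O\big(n^{d/2+1-(L+1)/10}\big)=O(1/n)=O(\epsilon).$$

∎
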